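# Fundamental Limits of Covert Bit Insertion Against a Warden with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covert transmitter Alice appends bits to a flow of $n$ packets whose sizes are i.i.d. on a finite set with at least two elements. Against an unrestricted warden Willie, she can insert $\Theta(\sqrt n)$ bits. We determine her throughput when Willie has a free clock but keeps only $w$ states between packets. We consider three scenarios.

1. If Willie chooses his detector knowing Alice's scheme, the throughput is $\Theta(\max\{n^{2/3}w^{-1/3},\sqrt n\})$ for $w\ge n^\gamma$, where $\gamma>0$ is any constant.
2. If his randomized detector is public but his state is hidden, the same formula holds in the same range, up to a factor $n^{o(1)}$.
3. If Alice can also read his state, the throughput is $\Theta(\max\{n/w,\sqrt n\})$ for every $w$.

The converses hold against every insertion strategy. Thus the square root law holds exactly when Willie has $\Omega(\sqrt n)$ states. The main ingredient is a $w$-state test that separates a random stream from *every* stream whose sum deviates by a large multiple of $n^{2/3}w^{-1/3}$, for $n^\gamma\le w\le\sqrt n$. It also yields the first law for binary-input discrete memoryless channels with a secret key, under the usual nondegeneracy conditions.

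**Keywords:** Covert Communication, Bit Insertion, Square Root Law, Finite-Memory Detection, Streaming Algorithms

## I. Introduction

Covert communication hides the fact that a message is being sent. Its basic limit is the square root law: $n$ channel uses carry on the order of $\sqrt n$ covert bits [1]–[4]. Soltani, Goeckel, Towsley and Houmansadr [5] proved this law for a network link. In their model, Jack sends Steve $n$ packets of i.i.d. sizes, Alice appends bits to some packets, Bob removes them, and Willie watches the sizes in between. Their converse has Willie add up the packet sizes.

The law can fail when Willie lacks information, for example about a jammer [6] or the time of transmission [7]. This paper considers a warden who lacks *memory*. A link monitor sees each packet once and keeps a small record for each flow. We ask how large that record must be to enforce the square root law, and what holds when it is smaller.

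Testing with finite memory goes back to Cover [8] and Hellman and Cover [9]; see the survey [10]. The closest work concerns the coin problem, in which a branching program distinguishes two i.i.d. coins [11]–[13]. Braverman, Garg and Zamir [13] showed that $O(\log n)$ states detect a bias $n^{-1/3+\eta}$, whereas a bias $n^{-1/3-\eta}$ requires polynomially many states. Their lower bound already implies that memoryless insertion gives $n^{2/3-o(1)}$ covert bits against $n^{o(1)}$ states.

A test for a biased coin does not give a covert converse, because Alice need not produce an i.i.d. stream. She may insert in bursts, at many time scales, or at places that depend on all of Jack's packets. Managoli and Prabhakaran [14] study adversarial alternatives, but for time-invariant machines and fixed sets of distributions in the limit of infinitely many samples. We know of no earlier converse that matches achievability for a warden with limited memory.

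We prove the following, where $R=\max\{n^{2/3}w^{-1/3},\sqrt n\}$.

| Alice knows | Covert throughput | Range |
|---|---|---|
| only $w$ (Theorem 1) | $\Theta(R)$ | $w\ge n^\gamma$ |
| Willie's program (Theorem 2) | $R\,n^{o(1)}$ | $w\ge n^\gamma$ |
| his program and state (Theorem 3) | $\Theta(\max\{n/w,\sqrt n\})$ | all $w$ |

The first row is the standard notion of covertness. There, no strategy beats memoryless insertion by more than a constant factor. The other rows show that the exponent depends on the secrecy of Willie's state and not on the secrecy of his program.

Our detectors use nested counters in which only a few counter values may run a subroutine at any time. The idea of a recursion that needs no stack is from [13]. Such a recursion skips most packets, which gives Alice room to hide. We close this gap with a dichotomy that holds for every strategy: either the recursion accounts for most of the inserted bits, or there are many local anomalies, one of which a random audit finds.

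We also borrow three standard ideas. Randomized counting is due to Morris [15], and its robustness to an adversary who sees the state was noted in [16]. Lemma 1 is a coin problem bound, proved by the spread argument of Paterson et al. [17]; we include it for its explicit dependence on $w$ and claim no novelty for it. The pairwise-distance potential in Theorem 3 is related to those in [17], [18].

Section II gives the model. Sections III–V treat the three scenarios. Section VI covers noisy channels and discusses the assumptions, Section VII lists open problems, and Section VIII concludes.

## II. System Model and Metrics

### A. System Model

Jack's packet sizes $X_1,\dots,X_n$ are i.i.d. with a known pmf $f$ on a finite set of integers. Let $\mu$ be the mean, and let $a<b$ be the smallest and largest sizes of positive probability. Alice forwards sizes $Y_i$ with $X_i\le Y_i\le b$, and so inserts
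$$n_c=\sum_{i=1}^n (Y_i-X_i)$$
bits. As in [5], $n_c$ is the figure of merit and Willie observes only sizes. Bob locates the insertions using a secret key and a header flag in the packets that the key selects. Our schemes are causal, while our converses allow Alice to know all of $X_1,\dots,X_n$ in advance.

A *$w$-state detector* has a state $Z_t\in\{1,\dots,w\}$. After packet $t$, it draws $Z_t$ from a kernel $W_t(\cdot\mid Z_{t-1},Y_t)$ using fresh randomness. Its decision is a function of $Z_n$. The law of $Z_0$, the kernels and the decision rule form its *program*. We consider three assumptions.

- **Assumption 1:** Alice fixes her scheme. Willie then chooses his program, knowing the scheme but not the key.
- **Assumption 2:** Willie fixes his program. Alice knows it, but sees neither his coin tosses nor his state.
- **Assumption 3:** Alice knows the program and sees $Z_{t-1}$ before she chooses $Y_t$.

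### B. Hypothesis Testing

Willie observes $X_1,\dots,X_n$ under $H_0$ and $Y_1,\dots,Y_n$ under $H_1$. Deciding $H_1$ is called an *alarm*. With false alarm probability $\mathbb P_{FA}$ and missed detection probability $\mathbb P_{MD}$, his error probability is $\mathbb P_e=(\mathbb P_{FA}+\mathbb P_{MD})/2$.

Our detectors use the normalized size $\xi(y)=(y-\mu)/(b-a)\in[-1,1]$. By Chebyshev's inequality, with probability at least $1-\alpha$,
$$\sum_i\xi(Y_i)\ \ge\ \frac{n_c}{b-a}-\sqrt{n/\alpha}. \tag{1}$$

### C. Covertness

Fix $\epsilon\in(0,1/4)$. Let $B_j(n,w)$ be the largest $k$ for which Alice can guarantee, under Assumption $j$, both
$$\mathbb P(n_c\ge k)\ge1-\epsilon\qquad\text{and}\qquad \mathbb P_e\ge\tfrac12-\epsilon .$$
Clearly $B_1\le B_2\le B_3$.

Each converse below gives, for any fixed $\alpha>0$, a value $k$ and a detector with
$$\mathbb P_{FA}+\mathbb P(\text{no alarm},\ n_c\ge k)\le3\alpha. \tag{2}$$
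Taking $\alpha=1/12$ gives $B_j<k$. Taking $\alpha$ small shows that Willie's error probability is arbitrarily small if $n_c\ge k$ with probability tending to one.

Throughout, $n$ is large. Constants may depend on $f$ and on the fixed parameters $\epsilon,\alpha,\gamma,\eta$, but not on $n$ or $w$. In the proofs we assume $w\le\sqrt n$. For larger $w$, Willie uses only $\lfloor\sqrt n\rfloor$ states, and Alice uses the scheme of Section III with $p=c/\sqrt n$. That scheme has relative entropy $O(np^2)$, so for small $c$ it is covert against every detector by Pinsker's inequality.

## III. Assumption 1: Willie's Program Is Hidden

**Theorem 1.** *For every $w\ge1$, $B_1(n,w)=\Omega(R)$. Conversely, fix $\gamma\in(0,1/2)$ and let $w\ge n^\gamma$. Then $B_1(n,w)=O(R)$, and if Alice inserts $\omega(R)$ bits, Willie detects her with arbitrarily small error probability.*

The proof uses two lemmas. The first is proved in Appendix A.

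**Lemma 1.** *Let a deterministic $w$-state detector read at most $n$ i.i.d. Bernoulli$(\theta)$ bits, and let $g(\theta)$ be its alarm probability. Then, for $0<\theta<1$,*
$$|g'(\theta)|\le\frac{(nw)^{1/3}}{\theta(1-\theta)}.$$

The second lemma describes the random audit. Take nested partitions of the flow into *blocks* of levels $1,\dots,L$, with level $L$ the coarsest. Put
$$\rho=\frac{\alpha}{2L},\qquad \Lambda=\frac L\rho\ln\frac2\alpha .$$
Mark each block independently with probability $\rho$. A block is *examined* if it is marked and lies in no larger marked block. Examined blocks are disjoint, so they can all use the same memory.

**Lemma 2.** *Let $E_J$ be events indexed by the blocks, independent of the marks and mutually independent within each level. If $\sum_J\mathbb P(E_J)\ge\Lambda$, then with probability at least $1-\alpha$ the event $E_J$ occurs for some examined $J$.*

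*Proof.* Some level has $\sum_J\mathbb P(E_J)\ge\Lambda/L$. With probability at least $1-e^{-\rho\Lambda/L}=1-\alpha/2$, that level contains a marked block whose event occurs. The first such block is independent of the marks at higher levels. It therefore has a marked ancestor with probability at most $L\rho=\alpha/2$. ∎

*Proof of Theorem 1. (Achievability)*

**Construction:** The key selects each packet independently with probability $p=c(nw)^{-1/3}$, where $c\le1/2$. If a selected packet has size $a$, Alice extends it to size $b$. She sets the flag of each selected packet to tell Bob whether she extended it. This is a two-size version of the scheme in [5], run at a higher rate.

**Analysis:** *(Covertness)* Condition on Willie's coin tosses, on the set of packets with size in $\{a,b\}$, and on the sizes of the other packets. The law of these data does not depend on $p$. What remains is a deterministic detector reading i.i.d. bits with parameter
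$$\theta_p=\theta_0+p(1-\theta_0),\qquad \theta_0=\frac{f(b)}{f(a)+f(b)}.$$
The parameter stays in $[\theta_0,(1+\theta_0)/2]$. By Lemma 1, the alarm probability changes by $O(p(nw)^{1/3})=O(c)$. For small $c$ this is at most $2\epsilon$, so $\mathbb P_e\ge\frac12-\epsilon$.

*(Number of bits)* The number of extended packets is binomial with mean $npf(a)=\Theta(R)$. It exceeds half its mean with probability tending to one.

*(Converse)* We prove a stronger statement, which does not assume that the changes are one-sided.

**Proposition 1.** *Fix $\gamma\in(0,1/2)$ and $\alpha\in(0,1)$. There is a constant $C$ such that, for large $n$ and $n^\gamma\le w\le\sqrt n$, some distribution over $w$-state programs with inputs $\xi_i\in[-1,1]$ has the following properties.*

1. *If the $\xi_i$ are independent with mean zero, the alarm probability is at most $\alpha$.*
2. *For every fixed input with $|\sum_i\xi_i|\ge CR$, the alarm probability is at least $1-\alpha$.*

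Given Alice's scheme, draw the program independently of it. By (1), inequality (2) holds on average over programs for some $k=O(R)$, and hence for some fixed program. It remains to prove the proposition.

It suffices to use $O(w)$ states, since we may then replace $w$ by a small constant multiple of $w$, and $\gamma$ by $\gamma/2$.

**Construction:** Set
$$L=\Big\lceil \frac{3}{2\gamma}\Big\rceil,\qquad m=\Big\lceil (nw)^{\frac1{3(L+2)}}\Big\rceil,\qquad s=\Big\lceil (n/w^2)^{\frac1{3(L-1)}}\Big\rceil .$$
Since $(1-2\gamma)(L+2)\le L-1$, we have $s\le m$. Let $s_1=1$ and $s_j=s$ for $j\ge2$. Let $D_0=1$ and $D_j=ms_jD_{j-1}$.

A level-0 block is one packet. A level-$j$ block consists of $m^2$ consecutive *groups*, each made of $s_j$ blocks of level $j-1$, its *children*. We complete the last level-$L$ block with zeros, which Willie processes within his final transition. If $N$ is the number of level-$L$ blocks, then
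$$N=\Theta(m^4),\qquad m^2D_L=\Theta(R),\qquad m^{L+2}/s^{L-1}=\Theta(w). \tag{3}$$

We define an estimate $V(J)$ of $\sum_{i\in J}\xi_i$ for every block $J$, using independent randomness for each block. For a single packet, $V=\xi_i$. A level-$j$ block has a counter that starts at $0$ and lives on the grid
$$\Big\{\frac{i}{m-|i|}\,D_j:\ i\in\mathbb Z,\ |i|\le m-1\Big\}.$$
For each group in turn, the counter is updated as follows.

1. The group has a uniformly random shift $\tau\in\mathbb Z_{s_j}$. If the counter has index $i$ at the start of the group, choose the child $J'$ numbered $i+\tau \bmod s_j$.
2. Add $s_jV(J')$ to the counter.
3. If the result exceeds $(m-1)D_j$ in absolute value, then $J$ *overflows*, and its counter stays frozen at this value. Otherwise, round the result at random to a neighboring grid point, preserving the mean.

The final counter value is $V(J)$. The shift makes the chosen child uniform and independent of the past. By induction,
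$$|V(J)|\le(m-1)D_j+s_j\cdot 2mD_{j-1}\le2mD_j. \tag{4}$$

The shifts and the marks of Lemma 2 are written into the program. Willie computes $V(J)$ for every examined block $J$, and raises the alarm if any counter that he is running overflows.

He also keeps one global counter. For a marked level-$L$ block $I$, let $U_I$ be an unbiased random rounding of $V(I)$ to a neighboring multiple of $D_L$. For an unmarked one, let $U_I=0$. He raises the alarm if a partial sum of the $U_I$ leaves $[-K,K]$, where $K=\lambda m^2D_L$ and $\lambda\ge1$ is a large constant.

**Analysis:** *(Number of states)* Let $u_j$ be the number of states needed for a level-$j$ block, with $u_0=1$. When no child is running, it suffices to store the counter and one bit saying whether the current group has been served. When a child is running, the time and the shift determine $i\bmod s_j$, so at most $\lceil2m/s_j\rceil$ counter values are possible. Frozen values need not be stored, because an overflow leads to an absorbing alarm state. Hence
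$$u_j\le4m+\lceil2m/s_j\rceil\,u_{j-1},$$
which gives $u_j\le7^jm(m/s)^{j-1}$. The global counter contributes a factor $O(m^2)$. By (3), the total is $O(w)$.

*(False alarm)* Suppose the inputs are independent with mean zero. Appendix B shows that, for every fixed $r$ and every level-$j$ block,
$$\mathbb EV(J)=0,\qquad \mathbb E|V(J)|^r=O(D_j^r). \tag{5}$$
A given block therefore overflows with probability $O(m^{-r})$. There are $O(n)$ blocks and $m\ge n^{1/(3L+6)}$. Taking $r>3L+6$ shows that the probability of any overflow tends to zero.

The $U_I$ are independent and centered, with total variance $O(ND_L^2)=O(m^4D_L^2)$. By Kolmogorov's inequality, their partial sums leave $[-K,K]$ with probability $O(\lambda^{-2})$. Choosing $\lambda$ large proves property 1.

*(Missed detection)* Fix any input, and let $p_J$ be the probability that $J$ overflows. While the counter of $J$ is not frozen, its expected increment over a group is the sum of $\mathbb EV(J')$ over all children $J'$ in that group. By (4),
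$$\Big|\mathbb EV(J)-\sum_{J'\text{ child of }J}\mathbb EV(J')\Big|\le p_J\cdot m^2s_j\cdot2mD_{j-1}=2m^2D_j\,p_J .$$
Summing over all blocks of levels $1,\dots,L$ gives
$$\Big|\sum_{I\text{ of level }L}\mathbb EV(I)-\sum_i\xi_i\Big|\le2m^2D_L\sum_Jp_J. \tag{6}$$
Thus an input can bias the estimate only by causing overflows.

Suppose first that $\sum_Jp_J\ge\Lambda$. Overflows within a level are independent, so Lemma 2 gives an alarm with probability at least $1-\alpha$.

Suppose instead that $\sum_Jp_J<\Lambda$, and let $U=\sum_IU_I$. By (6),
$$|\mathbb EU|\ge\rho\,(CR-2\Lambda m^2D_L).$$
By (3), this exceeds $K+5K\alpha^{-3/2}$ if $C$ is large. The $U_I$ are independent, and $|U_I|\le(2m+1)D_L\le K$. Let $\sigma^2$ be the variance of $U$.

- If $\sigma\le5K/\alpha$, Chebyshev's inequality gives $\mathbb P(|U|\le K)\le\alpha$.
- If $\sigma>5K/\alpha$, the Berry–Esseen theorem puts the distribution function of $U$ within $2K/\sigma$ of a normal one with variance $\sigma^2$. Hence $\mathbb P(|U|\le K)\le5K/\sigma<\alpha$.

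Willie stays silent only if $|U|\le K$. This proves property 2, and with it the theorem. ∎

## IV. Assumption 2: Willie's Program Is Public

The detector of Section III relies on shifts that Alice does not know. Storing them in the state would cancel the saving in memory. We now let the counter itself supply the randomness. This makes the estimate nonlinear in the input, and we control the nonlinearity using the fact that Alice can only increase sizes.

**Theorem 2.** *Fix $\gamma\in(0,1/2)$ and $\eta,\alpha\in(0,1)$, and let $w\ge n^\gamma$. For large $n$, a single $w$-state detector satisfies (2) with $k=n^\eta R$ against every scheme allowed by Assumption 2. Consequently, $B_2(n,w)=R\,n^{o(1)}$.*

*Proof. (Achievability)* This follows from $B_2\ge B_1$.

*(Converse)* We call a quantity *negligible* if it is $n^{-\omega(1)}$.

**Construction:** Let $\delta=\min\{\gamma,\eta\}/100$, and let $m$ be the least odd integer with $m\ge n^\delta$. Put
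$$\ell=\lceil\ln n\rceil,\qquad M=\ell m+\frac{m-1}2 .$$
A level-$j$ block now consists of $m^2$ groups of $m$ children each, so it has $m^{3j}$ packets. Let $L$ be the least level for which $N=\lceil n/m^{3L}\rceil\le w^2m^{-70}$. Then $1\le L=O(1)$ and $N\ge w^2m^{-74}\to\infty$. We pad with zeros as before.

Each block $J$ produces a random sign $C(J)\in\{-1,1\}$. For a single packet, the sign has mean $m^{-4}\xi(Y_i)$. A block of higher level uses a counter modulo $2M+1=(2\ell+1)m$, represented in $[-M,M]$.

1. The counter starts uniformly on the $m$ integers closest to zero.
2. In each group, choose the child whose number equals the counter modulo $m$, and add that child's sign to the counter.
3. If the final value is $z$, output a sign with mean $z/M$.

Willie runs two tests in parallel with independent randomness.

- The *global test* adds the signs of the $N$ level-$L$ blocks. It raises the alarm if a partial sum leaves $[-\ell\sqrt N,\ell\sqrt N]$.
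- The *local test* is run on each examined block. At a level $j\le10$, it adds the values $\xi(Y_i)$ in the block exactly. At a level $j>10$, it adds the signs of the $m^{30}$ sub-blocks of level $j-10$. In both cases it raises the alarm if the sum exceeds $\ell\sqrt\nu$, where $\nu$ is the number of terms.

Marks are tossed as blocks begin. Willie stores only the level of the block being examined, if there is one.

**Analysis:** *(Number of states)* Producing a level-$j$ sign takes
$$u_j\le2(2M+1)+(2\ell+1)u_{j-1}$$
states, so $u_L\le m^2$. The global test needs $O(\ell\sqrt N\,m^2)$ states and the local test needs $O(m^{32})$. Their product is $o(w)$.

*(False alarm)* For an input $y$, let $\beta_J(y)$ be the mean of $C(J)$. Then $\beta_J=F((\beta_{J'})_{J'})$, where $J'$ ranges over the $m^3$ children. The function $F$ is affine in each argument, and $F(0)=0$ by symmetry. By induction, $\mathbb E\beta_J(X)=0$. Under $H_0$, each test therefore adds independent centered terms in $[-1,1]$. Hoeffding's inequality and a union bound show that $\mathbb P_{FA}$ is negligible.

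*(Sensitivity)* We claim that on the cube $[-m^{-3},m^{-3}]^{m^3}$, every partial derivative satisfies
$$\frac1{2mM}\le\partial_iF\le\frac2{mM}. \tag{7}$$
Let $A_i$ be the event that child $i$ is chosen. Then
$$\partial_iF=\frac{\mathbb P(A_i)}{2M}\Big(\mathbb E[z\mid A_i,\text{ its sign is }+1]-\mathbb E[z\mid A_i,\text{ its sign is }-1]\Big).$$
On the cube, each counter path has probability within a factor $(1\pm m^{-3})^{m^2}=1+o(1)$ of its probability under fair signs. Under fair signs the counter is always uniform modulo $m$. Hence $\mathbb P(A_i)=(1+o(1))/m$.

If the counter did not wrap around, the difference of conditional means would be $2+O(m^2\cdot m^{-3})$, since each later step has conditional mean at most $m^{-3}$ in absolute value. Wrapping changes $z$ only if the $m^2$ signs sum to more than $\ell m$ in absolute value. This has negligible probability, also after the conditioning. Thus $\partial_iF=(1+o(1))/(mM)$, which proves (7).

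*(Typical flows)* Call $x$ *typical* if both of the following hold:

- $|\beta_J(x)|\le m^{-4}$ for every block $J$;
- on input $x$, each of the possible test sums has mean at least $-\ell\sqrt\nu$, where $\nu$ is its number of terms.

Jack's flow fails the second condition with negligible probability, by Hoeffding's inequality. For the first condition we use induction on the level; it always holds at level 0.

Condition on the event that all children of $J$ satisfy the bound. Their values $\beta_{J'}(X)$ remain independent and have negligible means. Since $F$ is affine in each argument, $\beta_J(X)$ also has negligible mean. By (7), changing one argument changes $F$ by at most $4m^{-6}$. McDiarmid's bounded differences inequality then bounds the probability of a deviation of $m^{-4}/2$ by $2e^{-m/32}$. A union bound over the blocks shows that $X$ is typical except with negligible probability.

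*(Missed detection)* Willie's coins are independent of $(X,Y)$. We may therefore fix a typical $x$ and an arbitrary $y\ge x$ with $n_c\ge n^\eta R$. Put
$$e(J)=\sum_{i\in J}\big(\xi(y_i)-\xi(x_i)\big)\ge0 .$$
A block of level $j\ge1$ is *heavy* if $e(J)\ge(mM)^j$. A single packet has $e\le1$ and is never called heavy.

If a level-$j$ block $J$ has no heavy proper sub-block, then
$$2^{-j}\,\frac{e(J)}{m^4(mM)^j}\ \le\ \beta_J(y)-\beta_J(x)\ \le\ 2^{j}\,\frac{e(J)}{m^4(mM)^j}. \tag{8}$$
This is an equality at level 0. For the inductive step, the children are not heavy, so (8) and typicality put their means under both $x$ and $y$ in the cube of (7). Their increments are nonnegative. Integrating (7) along the segment between the two mean vectors gives (8) for $J$.

Call a heavy block *minimal* if it has no heavy proper sub-block. The local test on such a block raises the alarm except with negligible probability. Indeed, for $j\le10$ its sum is at least
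$$m^{2j}-\ell m^{3j/2}>\ell m^{3j/2}.$$
For $j>10$, applying (8) at level $j-10$ shows that its mean is at least
$$2^{-L}m^{16}-\ell m^{15}\ge2\ell m^{15},$$
and Hoeffding's inequality applies. So if there are at least $2\Lambda$ minimal heavy blocks, Lemma 2 gives an alarm with probability at least $1-\alpha$.

Suppose there are fewer. Call a block *bad* if it contains or equals a minimal heavy block. There are only $O(1)$ bad blocks. Every packet of a bad level-$L$ block lies in a non-bad child of some bad block, and such a child is not heavy. The bad level-$L$ blocks therefore have total excess $e$ at most $O(m^3(mM)^{L-1})$.

Apply (8) to the other level-$L$ blocks, and use $|\beta_J|\le1$ for the bad ones. The global sum then has mean at least
$$\frac{2^{-L}\,n_c}{(b-a)\,m^4(mM)^L}-\ell\sqrt N-O(1).$$
This exceeds $2\ell\sqrt N$ once $n_c\ge m^5(mM)^L\sqrt N$. Since $m^{3L}\le2n/N$ and $M\le2\ell m$,
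$$m^5(mM)^L\sqrt N\le m^6n^{2/3}N^{-1/6}\le m^{19}R\le n^\eta R .$$
By Hoeffding's inequality, the global test raises the alarm except with negligible probability. This proves (2). ∎

## V. Assumption 3: Willie's State Is Exposed

**Theorem 3.** *For every $w\ge1$,*
$$B_3(n,w)=\Theta\big(\max\{n/w,\sqrt n\}\big).$$

*Proof. (Achievability)*

**Construction:** Put $\kappa=\epsilon f(a)f(b)$ and $p=\kappa\epsilon/(4w)$. Let $q_t$ be the law of $Z_t$ under $H_1$. Call a state $z$ *common* at time $t$ if $q_t(z)\ge\epsilon/(4w)$.

The key selects each packet independently with probability $p$. Alice extends packet $t$ to size $b$ if it is selected, it has size $a$, and $Z_{t-1}$ is common. Flags are used as before. The definition is not circular, because $q_{t-1}$ depends only on her earlier actions.

**Analysis:** *(Covertness)* Let $v_t(z)$ be the alarm probability when $Z_t=z$ and all later packets are left unchanged. Put $G_t=v_t(Z_t)$, with $Z_t$ evolving under $H_1$. Then $\mathbb EG_0=\mathbb P_{FA}$ and $\mathbb EG_n=1-\mathbb P_{MD}$. Define
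$$d_t(z)=\sum_{z'}\big(W_t(z'\mid z,b)-W_t(z'\mid z,a)\big)v_t(z'),\qquad \Gamma=\sum_{t=1}^n\sum_zq_{t-1}(z)^2|d_t(z)| .$$
Given $Z_{t-1}=z$, the mean of $G_t-G_{t-1}$ is $pf(a)d_t(z)$ if $z$ is common, and zero otherwise. In both cases its absolute value is at most $\kappa q_{t-1}(z)|d_t(z)|$. Therefore
$$|1-\mathbb P_{MD}-\mathbb P_{FA}|\le\kappa\Gamma. \tag{9}$$

To bound $\Gamma$, take an independent copy $(Y',Z',G')$ of the whole experiment, and condition on $Z_{t-1}=z$ and $Z'_{t-1}=z'$.

If $z\ne z'$, Jensen's inequality shows that the conditional mean of $|G_t-G'_t|$ is at least
$$|G_{t-1}-G'_{t-1}|-\kappa q_{t-1}(z)|d_t(z)|-\kappa q_{t-1}(z')|d_t(z')| .$$

If $z=z'$, then $G_{t-1}=G'_{t-1}$. Since $p\le1/2$, the event $\{Y_t,Y'_t\}=\{a,b\}$ has probability at least $f(a)f(b)$. The conditional mean of $|G_t-G'_t|$ is therefore at least $f(a)f(b)|d_t(z)|$.

Averaging over $z,z'$ and summing over $t$ gives
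$$1\ge\mathbb E|G_n-G_n'|\ge\big(f(a)f(b)-2\kappa\big)\Gamma\ge\tfrac12f(a)f(b)\,\Gamma .$$
Thus $\kappa\Gamma\le2\epsilon$, and (9) gives $\mathbb P_e\ge\frac12-\epsilon$.

*(Number of bits)* At each time, the state fails to be common with probability at most $\epsilon/4$. By Markov's inequality, with probability at least $1-\epsilon/2$ it is common at $n/2$ or more of the times $0,\dots,n-1$.

Each such time produces an insertion with probability $pf(a)$, independently of the past. Among $\lceil n/2\rceil$ such trials, at least $npf(a)/4$ succeed with probability tending to one. Hence $n_c=\Omega(n/w)$ with probability at least $1-\epsilon$.

*(Converse)* For $w\le3$ the bound is trivial, since $n_c=O(n)$. Otherwise put
$$r=\lfloor(w-2)/2\rfloor,\qquad \Delta=\frac{n}{\alpha r^2}\ge1 .$$
Willie keeps an integer counter $A_t$ with $A_0=0$. At packet $t$, with probability $|\xi(Y_t)|/\Delta$, he adds the sign of $\xi(Y_t)$. He raises the alarm if the counter leaves $[-r,r]$. This takes at most $w$ states. For the analysis, let the counter continue after an alarm.

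Under $H_0$, $A_t$ is a martingale with final variance at most $n/\Delta$. Kolmogorov's inequality gives $\mathbb P_{FA}\le\alpha$.

Under $H_1$, Willie tosses his coin after Alice has chosen $Y_t$. Hence $\Delta A_t-\sum_{i\le t}\xi(Y_i)$ is a martingale for every strategy, with final variance at most $n\Delta$. With probability at least $1-\alpha$, its final value is at most $r\Delta$ in absolute value. On that event, Willie stays silent only if
$$\sum_i\xi(Y_i)\le2r\Delta=O(n/w).$$
Together with (1), this gives (2) with $k=O(n/w)$. ∎

## VI. Discussion

### A. Noisy Channels

Proposition 1 does not depend on the packet model. Consider a discrete memoryless channel with inputs $\{0,1\}$ and finite output alphabets, where $0$ means no transmission. Input $x$ produces the law $P_x$ at Bob and $Q_x$ at Willie. As in [3], assume
$$P_1\ll P_0,\qquad Q_1\ll Q_0,\qquad P_1\ne P_0,\qquad Q_1\ne Q_0 .$$
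Alice and Bob share an unlimited secret key, and the message is uniform.

**Theorem 4.** *Fix $\gamma\in(0,1/2)$ and let $w\ge n^\gamma$. The largest number of message bits that can be sent in $n$ channel uses, with decoding error at most $\epsilon$ and with $\mathbb P_e\ge\frac12-\epsilon$ for every $w$-state detector, is $\Theta(R)$.*

*Proof. (Achievability)* Let the key be a codebook with i.i.d. Bernoulli$(p)$ entries, where $p=cR/n$. Willie's observations are then i.i.d. with law $(1-p)Q_0+pQ_1$.

Since $Q_1\ll Q_0$, we can write $Q_0=\theta_0Q_1+(1-\theta_0)Q'$ for some pmf $Q'$ and some $\theta_0\in(0,1)$. Transmission changes $\theta_0$ to $\theta_0+p(1-\theta_0)$. Condition on Willie's coins and on one sample from each of $Q_1$ and $Q'$ at every time. Lemma 1 then gives covertness for small $c$. When $w>\sqrt n$, Pinsker's inequality does so instead.

Bob's information density per symbol has mean $pD(P_1\|P_0)-O(p^2)$ and variance $O(p)$. Since $np\to\infty$, threshold decoding recovers $\frac12npD(P_1\|P_0)=\Omega(R)$ bits with vanishing error.

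*(Converse)* Choose a set $E$ of outputs with $Q_1(E)>Q_0(E)$, and apply Proposition 1 to $\xi=\mathbb 1_E-Q_0(E)$. A codeword of weight $k$ shifts the mean of $\sum_i\xi_i$ by $\Theta(k)$, and the variance is at most $n$. So (2) holds for some $k=O(R)$, with the codeword weight in place of $n_c$.

Take $\alpha=1/24$. Covertness and reliability imply that, with probability at least $1-3\epsilon-3\alpha\ge1/8$, the codeword has weight below $k$ and is decoded correctly. For such a codeword, Bob's output law is at most $\chi^kP_0^{\otimes n}$ pointwise, where $\chi=\max P_1/P_0$. For each key the decoding regions are disjoint. With $\mathsf M$ messages, this gives $1/8\le\chi^k/\mathsf M$, so $\log\mathsf M=O(R)$. ∎

### B. What Is Counted as Memory

We charge Willie only for the state that depends on the observed flow and on his coins. The packet index and the program are free, as in [8], [11]–[13]. This convention strengthens the achievability results. The detectors in Theorems 1, 2 and 4 use the clock, while the detector in Theorem 3 does not.

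In bits, the threshold for the square root law is $\frac12\log_2n+O(1)$. Within the range of Theorem 1, each bit below this threshold multiplies the order of Alice's throughput by $2^{1/3}$. If she can read the state, the factor is $2$.

### C. The Role of Willie's Randomness

Under Assumption 1, Willie's coins can be fixed by averaging, so a deterministic detector suffices against each scheme. Under Assumption 2 the coins are essential. Alice can compute the state of a public deterministic detector, and Theorem 3 then gives her $\Omega(n/w)$ bits.

## VII. Future Work

We have not determined whether the factor $n^{o(1)}$ in Theorem 2 is necessary, or the exact order of $B_1$ when $w=n^{o(1)}$. The proof of Theorem 2 uses the fact that Alice only increases sizes, and it is open whether a public detector can do as well against changes of both signs. Dependent packet sizes, and a warden who shares one memory pool among many flows, also remain to be studied.

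## VIII. Conclusion

For i.i.d. packet sizes, a streaming warden with a clock enforces the square root law exactly when he has $\Omega(\sqrt n)$ states. With $n^\gamma\le w\le\sqrt n$ states, the covert throughput over all strategies is $\Theta(n^{2/3}w^{-1/3})$. Publishing his program changes this by at most a factor $n^{o(1)}$, whereas exposing his state raises it to $\Theta(n/w)$.

## Appendix

### A. Proof of Lemma 1

Fix $\theta$ and put $\kappa=1/(\theta(1-\theta))$. To each pair of a time and a state, assign the point $(x,d)$, where $x$ is the alarm probability from that pair and $d$ is its derivative in $\theta$. Terminal states give $(0,0)$ or $(1,0)$. Each of the at most $nw$ other points comes from its two successors by
$$x=(1-\theta)x_0+\theta x_1,\qquad d=(1-\theta)d_0+\theta d_1+(x_1-x_0). \tag{10}$$
If $x\in\{0,1\}$, then $d=0$.

Start with $(0,0)$ and $(1,0)$, and add the other points one at a time, going backwards in time. Let $h$ be the least concave majorant on $[0,1]$ of the points added so far. Thus $h(0)=h(1)=0$.

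Suppose a new point has height $\zeta=d-h(x)>0$ above $h$, and let $h^+$ be the new majorant. Then $x_0\ne x_1$. By (10), the new point is at most $|x_1-x_0|$ above the chord of $h$ between $x_0$ and $x_1$. Hence the left and right slopes $\sigma_1>\sigma_2$ of $h^+$ at $x$ satisfy
$$\sigma_1-\sigma_2\le\frac1\theta+\frac1{1-\theta}=\kappa .$$

The function $u=h^+-h$ vanishes outside the two edges of $h^+$ that meet at $x$. Below those edges, the slopes of $h$ lie in $[\sigma_2,\sigma_1]$. So $u$ rises to $\zeta$ and then falls, with $|u'|\le\kappa$. It follows that $\int u\ge\zeta^2/\kappa$. Also, since $\int u'=0$,
$$\int\big((h^+)'\big)^2-\int(h')^2=\int u'\,\big((h^+)'+h'-\sigma_1-\sigma_2\big)\le\kappa\int|u'|=2\kappa\zeta .$$

Now let $h$ be the final majorant and $H$ its maximum. Summing over the added points gives $\sum\zeta^2\le\kappa H$. By the Cauchy–Schwarz inequality,
$$4H^2\le\int(h')^2\le2\kappa\sum\zeta\le2\kappa\sqrt{nw\,\kappa H}.$$
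Hence $g'(\theta)\le H\le\kappa(nw)^{1/3}$. Reversing the decision gives the same bound for $-g'(\theta)$. ∎

### B. Proof of (5)

We use induction on $j$; the case $j=0$ is clear. Measure the counter in units of $D_j$. The amount added in one group is $c=V(J')/(mD_{j-1})$. It is independent of the past and has mean zero. By (4), $|c|\le2$, and by induction $\mathbb E|c|^q=O(m^{-q})$ for each fixed $q\ge1$. The counter is therefore a martingale, and $\mathbb EV(J)=0$.

Consecutive nonnegative grid points $g_i=i/(m-i)$, for $0\le i\le m-2$, satisfy
$$g_{i+1}-g_i=\frac{1+g_i}{m-i-1}\le\min\Big\{1+g_i,\ \frac{2(1+g_i)^2}{m}\Big\}.$$
Let the counter be unfrozen at the grid point $z$, and put $W=1+|z|$. If no overflow occurs, the grid interval containing $z+c$ has length at most $\min\{3W,\,18W^2/m\}$.

Let $e$ be the rounding error, with $e=0$ in case of overflow. The point $z+c$ is within $|c|$ of the grid, so $\mathbb E[\,|e|\mid c\,]\le2|c|$. For each fixed $q\ge2$,
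$$\mathbb E|e|^q\le2\,\mathbb E|c|\cdot\frac{18W^2}{m}\,(3W)^{q-2}=O\big(W^q/m^2\big).$$
Hence $\mathbb E|c+e|^q=O(W^q/m^2)$ as well.

For even $r$, expand $(z+c+e)^r$ in powers of $c+e$. The linear term has mean zero, so for some constant $C_r$,
$$1+\mathbb E(z+c+e)^r\le\Big(1+\frac{C_r}{m^2}\Big)(1+z^r).$$
The same bound is trivial for a frozen counter. After $m^2$ groups, $\mathbb E(V(J)/D_j)^r\le e^{C_r}$. The other moments follow from the even ones. ∎
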